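# Relative Speed of Defeasible Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four propositional logics of the framework **DL** simulate one another with respect to addition of facts. We ask how much taller proofs must become in such a simulation. For polynomial simulations between any two of the logics we determine the optimal factor, allowing an additive constant in the height. Replacing individual defeat by team defeat costs a factor of exactly 3/2, while the converse costs a factor of 1. If both theories may have at most $w$ literals in a rule body, for a fixed $w\ge2$, the advantage is reversed: replacing team defeat by individual defeat costs a factor of exactly 2. In each setting, under the faster form of defeat, ambiguity blocking is also strictly faster than ambiguity propagation. The lower bounds are unconditional and apply to all simulations of subexponential size.

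## 1 Introduction

A defeasible proof establishes a claim by establishing its premises and disposing of the claims that oppose it. Each of these tasks needs a proof of its own. The depth of this nesting is the *height* of the proof. The least height of a proof is also the number of rounds needed to reach its conclusion when all available inferences are made in parallel.

The logics of the framework **DL** (Antoniou et al. 2000; Billington et al. 2010) differ in what one round may do. In $\mathbf{DL}(\partial)$ and $\mathbf{DL}(\delta)$, different opponents of a claim may be overruled by different rules (*team defeat*). In $\mathbf{DL}(\partial^*)$ and $\mathbf{DL}(\delta^*)$, one rule must overrule them all (*individual defeat*). The tags $\partial$ and $\partial^*$ *block* ambiguity: they disregard an opponent once one of its premises is shown to be unprovable. The tags $\delta$ and $\delta^*$ *propagate* ambiguity: they require that premise to lack even a weaker kind of support.

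Maher (2012) showed that the two forms of defeat simulate each other with respect to addition of facts, and Maher (2013) extended the equivalence to all four logics. These results compare the conclusions that are eventually reached. The two simulations in the first paper insert a new literal between the body and the head of each rule, and so double the height of a simple chain of reasoning. We ask whether some such loss is unavoidable and, if so, how large it is.

The answer is a single formula. Each logic has a *one-sided speed* $\alpha$, at which it can establish a literal, and a *two-sided speed* $\beta$, at which it can decide between a literal and its complement. For theories without strict rules, the optimal factor for a polynomial simulation of $L_1$ by $L_2$, with respect to addition of facts, is
$$\max\left(\frac{\alpha(L_1)}{\alpha(L_2)},\ \frac{\beta(L_1)}{\beta(L_2)}\right).$$
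We also determine the optimum when strict rules are present. Neither form of defeat is faster in every setting: individual defeat wins when bodies are unrestricted, and team defeat wins when they are bounded.

Sections 2 and 3 present the logics and state the main theorem. Section 4 isolates the effect of ambiguity. Sections 5 and 6 construct the simulations, by way of alternating networks, and Section 7 proves them optimal. We finish by discussing the results and earlier work.

## 2 Defeasible Logic

All theories are finite and propositional. A theory $D=(F,R,>)$ has a set $F$ of literals, called facts, a set $R$ of labelled rules, and an acyclic superiority relation $>$ on $R$. A rule $r$ has a set of literals $B(r)$ as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). We write $R[q]$ for the rules with head $q$, $R_s[q]$ for the strict ones, and $R_{sd}[q]$ for those that are not defeaters. The complement of $q$ is ${\sim}q$. The language $\Sigma(D)$ is closed under complement.

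A conclusion is $+\tau q$ or $-\tau q$, for a tag $\tau$. The logic $\mathbf{DL}(d)$ uses the strict tag $\Delta$, its main tag $d$, and a tag $d^\circ$ for assessing opponents. For the blocking logics, $d^\circ=d$. For $\delta$ and $\delta^*$, $d^\circ$ is the support tag $\sigma$ or $\sigma^*$, respectively.

We write each pair of inference rules $\pm\tau$ as one equation over the values $0<u<1$. Conjunction is minimum and disjunction is maximum. The negation $\overline{x}$ exchanges 0 and 1 and fixes $u$. The distributive and De Morgan laws hold. Empty conjunctions are 1 and empty disjunctions are 0. Put $\tau(r)=\bigwedge_{\ell\in B(r)}\tau\ell$. Every logic has the equations
$$\Delta q=[q\in F]\vee\bigvee_{r\in R_s[q]}\Delta(r),\tag{1}$$
$$d\,q=\Delta q\vee K(q),\qquad\text{where }K(q)=\overline{\Delta{\sim}q}\wedge W(q).\tag{2}$$
Under team defeat, $W(q)$ abbreviates
$$\Big(\bigvee_{r\in R_{sd}[q]}d(r)\Big)\wedge\bigwedge_{s\in R[{\sim}q]}\Big(\overline{d^\circ(s)}\vee\bigvee_{t\in R_{sd}[q],\ t>s}d(t)\Big),\tag{3}$$
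and under individual defeat it abbreviates
$$\bigvee_{r\in R_{sd}[q]}\Big(d(r)\wedge\bigwedge_{s\in R[{\sim}q],\ r\not>s}\overline{d^\circ(s)}\Big).\tag{4}$$
The two propagating logics also have
$$d^\circ q=\Delta q\vee\bigvee_{r\in R_{sd}[q]}\Big(d^\circ(r)\wedge\bigwedge_{s\in R[{\sim}q],\ s>r}\overline{d(s)}\Big).\tag{5}$$

At round 0, every $\tau q$ has value $u$. Its value at round $n+1$ is that of the right side of its equation at round $n$. We write $X_n$ for the value of an expression $X$ at round $n$.

A right side is 1 exactly when the usual inference rule for $+\tau q$ applies, and 0 exactly when the rule for $-\tau q$ applies. Thus, in the notation of Maher (2012), $(\tau q)_n=1$ iff $+\tau q\in\mathcal T_D\uparrow n$, and $(\tau q)_n=0$ iff $-\tau q\in\mathcal T_D\uparrow n$. The *height* of a conclusion is the first round at which it appears.

Write $x\sqsubseteq y$ if $x=u$ or $x=y$. All three operations are monotonic for $\sqsubseteq$. Hence $X_n\sqsubseteq X_{n+1}$, and the final values $X_\infty$ are those of the least fixedpoint. A final value can be $u$, since theories may contain loops.

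Fix an integer $w\ge2$. We write $\mathbf{DL}_w(d)$ for $\mathbf{DL}(d)$ restricted to theories whose bodies have at most $w$ literals, and call it a *bounded* logic. From now on, "logic" means one of the four unrestricted or four bounded logics.

## 3 Simulating Proofs

For a set of facts $A$, let $D+A=(F\cup A,R,>)$. Following Maher (2012), $D'$ in $L_2$ *simulates* $D$ in $L_1$ if, for every $A\subseteq\Sigma(D)$, the theories $D+A$ and $D'+A$ have the same strict and main conclusions on $\Sigma(D)$, modulo tags. Facts over atoms that occur in neither theory have no effect on the other literals, so we omit them.

A *simulation* is a map $T$ that assigns a simulating theory to each $D$. It is *polynomial* if it is computable in polynomial time. It is *subexponential* if it maps theories of size $N$ to theories of size at most $2^{N^{o(1)}}$, whether or not it is computable.

**Definition 1.** A simulation $T$ has *stretch* $\lambda$ if there is a constant $c$ such that, for all $D$ and $A$, each strict or main conclusion of height $n$ in $D+A$ has a counterpart of height at most $\lambda n+c$ in $T(D)+A$.

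The constant $c$ discounts the fixed cost of reading the facts and reporting the conclusions. We assign speeds $(\alpha,\beta)$ to the logics as follows.

| | $\partial$ | $\delta$ | $\delta^*$ | $\partial^*$ |
|---|---|---|---|---|
| unrestricted | $(2,2)$ | $(2,2)$ | $(3,2)$ | $(3,3)$ |
| bounded | $(2,2)$ | $(2,1)$ | $(1,1)$ | $(1,1)$ |

Throughout, $L_i$ has main tag $d_i$ and speeds $(\alpha_i,\beta_i)$, and
$$\rho=\max(\alpha_1/\alpha_2,\ \beta_1/\beta_2).$$

**Theorem 2.** *Consider polynomial simulations of $L_1$ by $L_2$ with respect to addition of facts.*

1. *On the theories of $L_1$ without strict rules, the least possible stretch is $\rho$. (The simulating theories may use strict rules.)*
2. *On all theories of $L_1$, the least possible stretch is $\max(1,\rho)$, unless $L_1$ is unrestricted and $L_2$ is bounded. In that case no finite stretch is possible.*

*The lower bounds also hold for subexponential simulations.*

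The upper bounds are Theorem 7 and the lower bounds are Theorem 10.

## 4 Ambiguity

The two speeds of a logic differ only when it propagates ambiguity. The reason is that whenever a propagating logic resolves a conflict, a blocking logic with linearly ordered rules resolves it in the same way, and no later.

For a theory $D$ of $L$ we define a theory $D^\sharp$ of a blocking logic $L^\sharp$. If $L$ is blocking, then $D^\sharp=D$ and $L^\sharp=L$. Otherwise $D^\sharp$ is obtained by extending $>$ to a linear order on $R$. We then take $L^\sharp=\mathbf{DL}(\partial)$ if $L$ is unrestricted, and $L^\sharp=\mathbf{DL}_w(\partial^*)$ if $L$ is bounded. In every case
$$\alpha(L^\sharp)=\beta(L).$$
Let $e$ be the main tag of $L^\sharp$.

**Lemma 3.** *Evaluate $K$ in $D+A$ under $L$, and $e$ in $D^\sharp+A$ under $L^\sharp$. For every literal $q$ and round $n$,*
$$K(q)_n\le(e\,q)_{n+1}\qquad\text{and}\qquad K(q)_n\le\overline{(e\,{\sim}q)_{n+1}}.$$

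Let $\succ$ be a linear extension of $>$, namely that of $D^\sharp$ if $L$ is propagating. For values $x_r,y_r$ assigned to the rules, put
$$V(q;x,y)=\bigvee_{r\in R_{sd}[q]}\Big(x_r\wedge\bigwedge_{s\in R[{\sim}q],\ s\succ r}\overline{y_s}\Big).$$
We make two observations.

First, both (3) and (4) are at most $V(q;d,d^\circ)$, with equality when $>$ is $\succ$. For (4) this is immediate. Suppose that (3) is at least $\theta>0$, and let $r$ be the $\succ$-greatest rule of $R_{sd}[q]$ with $d(r)\ge\theta$. An opponent $s\succ r$ has no superior $t\in R_{sd}[q]$ with $d(t)\ge\theta$, so $\overline{d^\circ(s)}\ge\theta$. Hence the term of $r$ in $V$ is at least $\theta$. Conversely, suppose that $>$ is $\succ$ and the term of some $r$ is at least $\theta$. Each opponent $s$ either lies below $r$ or has $\overline{d^\circ(s)}\ge\theta$, so (3) is at least $\theta$.

Second, $V(q;x,x)\le\overline{V({\sim}q;x,x)}$. By symmetry it suffices to show that $V(q;x,x)=1$ implies $V({\sim}q;x,x)=0$. Suppose the term of $r$ is 1, and let $s\in R_{sd}[{\sim}q]$. If $s\succ r$ then $x_s=0$. Otherwise the term of $s$ contains $\overline{x_r}=0$.

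Write $K^\sharp,W^\sharp$ for $K,W$ in $D^\sharp+A$. The observations give $W^\sharp(q)\le\overline{W^\sharp({\sim}q)}$, and therefore
$$K^\sharp(q)\le\overline{\Delta{\sim}q\vee K^\sharp({\sim}q)}$$
at every round. With (2), this proves both inequalities for $K^\sharp$, and settles the blocking case.

Now let $L$ be propagating. The two theories have the same strict values at every round. We show by induction that $d\,q\le e\,q\le d^\circ q$ for all $q$ at every round. This holds at round 0. If it holds at round $n$, then at that round
$$W(q)\le V(q;d,d^\circ)\le V(q;e,e)=W^\sharp(q)\le V(q;d^\circ,d).$$
The last expression is at most the large disjunction in (5). Equations (2) and (5) now give the inequalities at round $n+1$. The display also shows that $K(q)_n\le K^\sharp(q)_n$, which completes the proof. ∎

## 5 Networks Simulate Theories

We measure all the logics against a common clock. A *network* is a finite set of nodes, each an input, an $\wedge$-gate or an $\vee$-gate. Every child of a gate is an input or a gate of the other kind. Cycles are allowed. We always include a dual $\bar g$ for each node $g$. Dual inputs have negated values, and dual gates have opposite kinds and dual children.

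A network runs in *steps*, and $g[k]$ denotes the value of $g$ at step $k$. An input is $u$ until some step, at which it is *released*, and has its final value from then on. A gate is $u$ at step 0. At step $k+1$ it is the conjunction or disjunction of its children at step $k$. Thus $g[k]\sqsubseteq g[k+1]$ and $\bar g[k]=\overline{g[k]}$. The limits $g[\infty]$ form the least fixedpoint for the final input values.

The network for a theory $D$ will have inputs $\Delta q$ and $\overline{\Delta q}$, for $q\in\Sigma(D)$, with final values taken from $D+A$. We call the inputs *$b$-timely* if $(\Delta q)_n\sqsubseteq(\Delta q)[bn]$ for all $q$ and $n$.

**Lemma 4.** *From a theory $D$ of $L$, with main tag $d$, one can compute in polynomial time a network with gates $\mathit{out}(q)$ that has the following property. For every addition $A$, every integer $b\ge\alpha(L)$ and all $b$-timely inputs,*
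$$\mathit{out}(q)[\infty]=(d\,q)_\infty\qquad\text{and}\qquad(d\,q)_n\sqsubseteq\mathit{out}(q)[bn+2]\quad\text{for all }n.$$

There are three constructions. In each, the gates stand for expressions obtained from (2)–(5) by substitution, distributivity and the De Morgan laws. The final values of these expressions in $D+A$ therefore form a fixedpoint of the network. Consequently $\mathit{out}(q)[\infty]\sqsubseteq(d\,q)_\infty$, and it suffices to prove the second assertion. We call the quantities $d\,q$ and $d^\circ q$ *variables*.

*Unrestricted individual defeat ($b\ge3$).* The equation of each variable $x$ can be written
$$x=\bigvee_{M\in\mathcal M(x)}M.\tag{6}$$
Here each $M$ is a conjunction of at most one input, the variables of at most one body, and some negated bodies $\overline{\tau(s)}=\bigvee_{\ell\in B(s)}\overline{\tau\ell}$.

Take an $\vee$-gate for each variable, an $\wedge$-gate for each $M$, and an $\vee$-gate for each negated body. The children of the last are duals of variable gates, so the kinds alternate. Three steps evaluate (6), and induction gives $x_n\sqsubseteq x[bn]$. Let $\mathit{out}(q)$ be the gate of $d\,q$.

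*Team defeat ($b\ge2$).* By distributivity, $d\,q$ is the conjunction of the *clauses*
$$\Delta q\vee\overline{\Delta{\sim}q},\qquad\Delta q\vee\bigvee_r d(r),\qquad\Delta q\vee\overline{d^\circ(s)}\vee\bigvee_{t>s}d(t)\quad(s\in R[{\sim}q]),$$
where $r$ and $t$ range over $R_{sd}[q]$. When $d=\delta$, $\overline{\sigma q}$ is likewise the conjunction of the clauses
$$\overline{\Delta q},\qquad\overline{\sigma(r)}\vee\bigvee_{s\in R[{\sim}q],\ s>r}\delta(s)\quad(r\in R_{sd}[q]).$$
Call the quantities $d\,q$ and $\overline{\sigma q}$ *conjunctive*. Make each clause an $\vee$-gate, and expand its negated bodies into disjunctions. Each disjunct then has one of three forms, and contributes children as follows.

- An input contributes itself.
- A conjunction of zero or more conjunctive quantities contributes an $\wedge$-gate whose children are all their clauses.
- The negation of a conjunctive quantity contributes the duals of all its clauses.

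For conjunctive $x$, let $x\langle k\rangle$ be the conjunction of its clause gates at step $k$. If $x_n\sqsubseteq x\langle bn\rangle$ for all such $x$, then two steps later each clause gate carries at least the information that its expression has at round $n$. Hence $x_{n+1}\sqsubseteq x\langle b(n+1)\rangle$. The case $n=0$ is trivial, so the relation holds for all $n$. Let $\mathit{out}(q)$ be an $\wedge$-gate over the clauses of $d\,q$.

*Bounded individual defeat ($b\ge1$).* Each $M$ in (6) now has at most $w$ variables as conjuncts. Replace these, once, by the right sides of their own equations, leaving negated bodies untouched, and distribute. This gives
$$x=\bigvee_{G\in\mathcal G(x)}G,$$
where each $G$ is a conjunction of inputs, variables and negated bodies. For a body $X=\tau(s)$, let $\mathcal G(X)$ consist of the conjunctions formed by choosing one member of $\mathcal G(\tau\ell)$ for each $\ell\in B(s)$. Each of these sets has at most $(|R|+1)^{w(w+1)}$ members.

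Give each variable $x$ an $\vee$-gate with children $\mathcal G(x)$. Make each $G$ an $\wedge$-gate. Its children are its inputs, the gates of its variables and, for each negated body $\overline X$ in it, the duals of all members of $\mathcal G(X)$.

For a variable or body $X$, put $X\langle k\rangle=\bigvee_{G\in\mathcal G(X)}G[k]$. We claim that
$$X_n\sqsubseteq X\langle bn+1\rangle.$$
For each $n$, the claim for bodies follows from the claim for variables by distributivity. For variables it is trivial at $n=0$.

Let $n\ge1$. Evaluate $\bigvee_{G\in\mathcal G(x)}G$ with inputs and negated bodies read at round $n-1$, and variables read at round $n-2$ (as $u$ if $n=1$). By monotonicity the result is $\sqsupseteq x_n$. All this information is available at step $bn$. The inputs are timely. By induction the bodies are available at step $b(n-1)+1\le bn$ and, if $n\ge2$, the variable gates at step $b(n-2)+2\le bn$. One more step proves the claim. Let $\mathit{out}(q)$ be the gate of $d\,q$, which takes one further step. ∎

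## 6 Theories Simulate Networks

We now run a network inside a theory, at $a$ steps per round. An atom $y$ *tracks* a node $g$ under the tag $\tau$, with speed $a$ and delay $c$, if
$$(\tau y)_\infty=g[\infty]\qquad\text{and}\qquad g[an]\sqsubseteq(\tau y)_{n+c}\quad\text{for all }n\ge0.$$

**Lemma 5.** *Let $L$ have main tag $d$, and let $a\in\{\alpha(L),\beta(L)\}$. Consider a network whose inputs are released at multiples of $a$. Suppose that given atoms track the inputs under both $d$ and $d^\circ$, with speed $a$ and delay $c\ge1$. From the network and these atoms one can compute, in polynomial time, non-strict rules of $L$ with fresh heads, and priorities among them, such that each gate is tracked under $d$ by an atom, with speed $a$ and delay $c+1$. If $a=\beta(L)$, that atom also tracks the gate under $d^\circ$.*

We name atoms after nodes. Note that $\bar g$ is then a separate atom from $g$, and is not the literal $\neg g$.

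Unfold a gate through $a$ levels, treating an input that is met early as a one-element conjunction or disjunction. Inputs are constant during steps $an,\dots,an+a-1$. Hence $g[a(n+1)]$ is the value of the unfolding at step $an$. A fresh atom $g$ will have $\Delta g=\Delta\neg g=0$ from round 1 onwards. With these values, the following rules make its equation coincide with the unfolding.

**(a) Speed 1, for $\mathbf{DL}_w(\delta)$, $\mathbf{DL}_w(\delta^*)$ and $\mathbf{DL}_w(\partial^*)$.** For $g=\bigvee_iy_i$, take the rules $y_i\Rightarrow g$. For $g=\bigwedge_iy_i$, take
$$r:\ \Rightarrow g,\qquad s_i:\ \bar y_i\leadsto\neg g,\qquad s_i>r.$$
In the first case $\tau g=\bigvee_i\tau y_i$ for both tags. In the second, $d\,g=\bigwedge_i\overline{d^\circ\bar y_i}$ and $d^\circ g=\bigwedge_i\overline{d\,\bar y_i}$.

**(b) Speed 2, for $\mathbf{DL}(\partial)$, $\mathbf{DL}(\delta)$ and $\mathbf{DL}(\delta^*)$.** For each $\vee$-gate $g=\bigvee_i\bigwedge_jy_{ij}$, take the rules $\{y_{ij}\}_j\Rightarrow g$. Then $\tau g=\bigvee_i\bigwedge_j\tau y_{ij}$ for both tags.

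**(c) Speed 2, for $\mathbf{DL}_w(\partial)$ and $\mathbf{DL}_w(\delta)$.** For each $\wedge$-gate $g=\bigwedge_i\bigvee_jy_{ij}$, take
$$\Rightarrow g,\qquad s_i:\ \leadsto\neg g,\qquad t_{ij}:\ y_{ij}\Rightarrow g,\qquad t_{ij}>s_i.$$
By (3), $d\,g=\bigwedge_i\bigvee_jd\,y_{ij}$. This equation does not involve $\sigma$, about which we claim nothing.

**(d) Speed 3, for $\mathbf{DL}(\partial^*)$ and $\mathbf{DL}(\delta^*)$.** For each $\vee$-gate $g=\bigvee_i\bigwedge_j\bigvee_ky_{ijk}$, the nodes $\bar y_{ijk}$ are inputs or $\vee$-gates. Take
$$r_i:\ \Rightarrow g,\qquad s_{ij}:\ \{\bar y'_{ijk}\}_k\leadsto\neg g,\qquad r_h>s_{ij}\quad(h\ne i).$$
By (4), $d\,g=\bigvee_i\bigwedge_j\bigvee_k\overline{d^\circ\bar y'_{ijk}}$. For $\partial^*$ we erase all primes. For $\delta^*$ we erase them on inputs, and give each $\vee$-gate a second atom $g'$ with
$$r'_i:\ \Rightarrow g',\qquad s'_{ij}:\ \{\bar y_{ijk}\}_k\leadsto\neg g',\qquad s'_{ij}>r'_i.$$
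By (5), $\sigma^*g'=\bigvee_i\bigwedge_j\bigvee_k\overline{\delta^*\bar y_{ijk}}$.

In each case the stated equations refer only to each other and to the input atoms. Assigning to each quantity the limit value of its node satisfies them. By induction on rounds, each quantity therefore remains $\sqsubseteq$ that limit.

Conversely, if these quantities carry the information of step $an$ at round $n+c$, they carry that of step $a(n+1)$ one round later. At $n=0$ there is nothing to prove, because gates start at $u$. Thus they track their gates with delay $c$.

Constructions (b)–(d) cover only one kind of gate. Before applying them, place a one-child gate above each gate of the other kind. Its atom tracks the original gate with delay $c+1$. ∎

**Example 6.** The following theory has the form used in (d).
$$\begin{array}{lll}
r_1:\ \Rightarrow g\qquad&s_1:\ x_1,x_2\leadsto\neg g\qquad&s_2:\ x_3,x_4\leadsto\neg g\\
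r_2:\ \Rightarrow g&s_3:\ x_5,x_6\leadsto\neg g&s_4:\ x_7,x_8\leadsto\neg g
\end{array}$$
Let $r_1>s_3,s_4$ and $r_2>s_1,s_2$. Individual defeat derives $g$ when, in *some* row, *every* defeater has *some* failed premise. One round thus evaluates three alternating levels.

Under $\delta^*$, we might try to withdraw support from $g$ in the remaining cases by placing each defeater above the rule in its own row. That would create the cycle $r_1>s_3>r_2>s_1>r_1$. This is why (d) uses two atoms.

We can now define the transformation $T$ from $L_1$ to $L_2$. It runs two networks. The first computes the conclusions of $D$. The second selects one literal from each complementary pair, so that spurious support for the other cannot interfere. With $q$ ranging over $\Sigma(D)$, the theory $T(D)$ has four parts.

1. It contains the facts and strict rules of $D$, without their priorities.

2. For each $q$, it contains the following rules, for fresh atoms $k_q$ and $\bar k_q$. In each line the second rule is superior to the first.
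$$\begin{array}{ll}q\to k_q\qquad&\leadsto\neg k_q\\ \Rightarrow\bar k_q&k_q\leadsto\neg\bar k_q\end{array}$$

3. It contains the rules of Lemma 5, in $L_2$, for two networks given by Lemma 4. Both use $k_q$ and $\bar k_q$ as the atoms for the inputs $\Delta q$ and $\overline{\Delta q}$.
   - The network of $D$ in $L_1$ is run at speed $\alpha_2$. Let $y_q$ be the atom tracking $\mathit{out}(q)$.
   - The network of $D^\sharp$ in $L_1^\sharp$ is run at speed $\beta_2$. For each atom $p\in\Sigma(D)$, let $z_p$ track $\mathit{out}(p)$ and let $z_{\neg p}$ track its dual.

4. For each $q$, it contains
$$o_q:\ y_q,z_q\Rightarrow q,\qquad f_q:\ \leadsto q.$$
The rule $o_q$ is superior to $f_{{\sim}q}$ and to every strict rule for ${\sim}q$.

No rule is both superior to one rule and inferior to another, so the superiority relation is acyclic.

**Theorem 7.** *Let $D$ be a theory of $L_1$ whose strict rules are permitted in $L_2$. Then $T(D)$ is a theory of $L_2$, is computable in polynomial time, and simulates $D$ with respect to addition of facts. A strict or main conclusion of height $n$ has a counterpart of height at most $\lambda n+8$, where $\lambda=\rho$ if $D$ has no strict rules, and $\lambda=\max(1,\rho)$ otherwise.*

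The first two assertions follow from the construction and $w\ge2$. Fix an addition $A$. By part 1, the strict values on $\Sigma(D)$ agree in $D+A$ and $T(D)+A$ at every round.

*Inputs.* In part 2, the superior defeater prevents any defeasible use of $q\to k_q$. For $\tau\in\{d_2,d_2^\circ\}$, equations (1)–(5) give
$$(\tau k_q)_{n+2}=(\Delta q)_n,\qquad(\tau\bar k_q)_{n+3}=\overline{(\Delta q)_n}.$$
For a network run at speed $a$, give the input $\Delta q$ the value $(\Delta q)_{\lfloor k/a\rfloor+1}$ at step $k$. The inputs are then tracked with delay 4, and so the gates are tracked with delay 5.

These inputs are $b$-timely for every $b\ge a$. If $D$ has no strict rules, all strict values are settled at round 1, and the inputs are $b$-timely for every $b$. In that case we apply Lemma 4 to the two networks with $b=\alpha_1$ and $b=\beta_1$, respectively. Otherwise we use $b=\max(\alpha_1,\alpha_2)$ and $b=\max(\beta_1,\beta_2)$. In all cases $b/a\le\lambda$.

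Let $v(q)$ denote $d_1q$ in $D+A$. For each atom $p$, let $S(p)=e\,p$ and $S(\neg p)=\overline{e\,p}$ in $D^\sharp+A$. By Lemmas 4 and 5, the final value of $d_2y_q$ is $v(q)_\infty$, and that of both $d_2z_q$ and $d_2^\circ z_q$ is $S(q)_\infty$. A value 0 or 1 taken by $v(q)$ or $S(q)$ at round $n$ is taken by the corresponding atom by round
$$\lceil(bn+2)/a\rceil+5\le\lambda n+7.\tag{7}$$

*Conclusions.* For $q\in\Sigma(D)$, the expression $W(q)$ of $T(D)$ reduces to
$$d_2(o_q)\wedge\overline{d_2^\circ(o_{{\sim}q})}.\tag{8}$$
Indeed, in (4), the defeater $f_{{\sim}q}$ makes every term zero except that of $o_q$. In (3), it contributes the conjunct $d_2(o_q)$, which absorbs all other conjuncts except that of $o_{{\sim}q}$.

At the final values, $\overline{d_2^\circ(o_{{\sim}q})}\ge\overline{S({\sim}q)}=S(q)$. Hence
$$d_2q=\Delta q\vee\big(\overline{\Delta{\sim}q}\wedge v(q)\wedge S(q)\big).$$
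This is at most $v(q)$, because $\Delta q\le v(q)$. Now evaluate $K(q)$ in $D+A$. It is at most $\overline{\Delta{\sim}q}\wedge v(q)$ by (2), and at most $S(q)$ by Lemma 3. So $d_2q\ge\Delta q\vee K(q)=v(q)$. Thus $d_2q=v(q)$, including when this value is $u$.

*Heights.* A strict conclusion of height at most $n$ has height at most $\lambda n+7$, because either $\lambda\ge1$ or its height is 1. Suppose that $v(q)_n\ne u$. There are three cases.

- If $v(q)_n=0$, then $(\Delta q)_{n-1}=0$, and $d_2y_q$ becomes 0 within the bound (7).
- If $(\Delta q)_{n-1}=1$, the same holds in $T(D)+A$.
- Otherwise $K(q)_{n-1}=1$. Then $(\Delta{\sim}q)_{n-1}=0$, and Lemma 3 gives $S(q)_n=1$ and $S({\sim}q)_n=0$. So (8) becomes 1 within the bound (7).

In each case, (2) settles $d_2q$ by round $\lambda n+8$. ∎

## 7 Limits of Simulation

To prove optimality we use the depth hierarchy theorem of Håstad (1986). The form stated here also follows directly from Theorem 1 of Rossman et al. (2015). Circuits and formulas have $\wedge$- and $\vee$-gates of unbounded fan-in, with negations only on variables.

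**Theorem 8 (Håstad).** *For every $k\ge2$ there are an $\varepsilon>0$ and, for infinitely many $m$, a monotone read-once formula $f_{k,m}$ of depth $k$ on $m$ variables, such that no circuit of depth less than $k$ and size at most $2^{m^\varepsilon}$ computes $f_{k,m}$.*

Fix atoms $x_1,\dots,x_m$, and identify the additions $A\subseteq\{x_1,\dots,x_m\}$ with Boolean assignments. For a theory $D$ and a conclusion $\gamma$, let $[\gamma]_n$ be the Boolean function that is true at $A$ iff $D+A$ derives $\gamma$ within $n$ rounds.

**Lemma 9.** *Let $D$ be a theory of $L$ of size at most $N$, where $N\ge2$, and let $n\ge1$. Then $[\gamma]_n$ has a formula of depth at most $\alpha(L)n+1$ and size at most $N^C$, where $C$ depends only on $n$ and $w$.*

Let $\mathsf S_0=\mathsf P_0$ consist of the constants and the possibly negated variables. Let $\mathsf S_{j+1}$ consist of disjunctions of $\mathsf P_j$ formulas, and $\mathsf P_{j+1}$ of conjunctions of $\mathsf S_j$ formulas. Both classes at one level are contained in both classes at the next. For $j\ge1$, merging top gates shows that $\mathsf S_j$ is closed under disjunction and $\mathsf P_j$ under conjunction.

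We use induction on $n$. At round 1, all the functions are in $\mathsf S_0$. In each induction step we treat the value 1, since the argument for 0 is dual. Equation (1) gives $[+\Delta q]_n\in\mathsf S_{2n}$ and $[-\Delta q]_n\in\mathsf P_{2n}$.

*Unrestricted individual defeat.* At round $n$, positive conclusions are in $\mathsf S_{3n}$ and negative conclusions in $\mathsf P_{3n}$. The step holds because (6) adds the three levels $\vee,\wedge,\vee$.

*Team defeat.* At round $n$, the condition that a conjunctive quantity is 1 is in $\mathsf P_{2n+1}$, and the condition that it is 0 is in $\mathsf S_{2n+1}$. For the step, consider the three forms of disjunct in the proof of Lemma 4. Each is 1 under a condition in $\mathsf P_{2n+1}$ or $\mathsf S_{2n+1}$. A clause is therefore 1 under a condition in $\mathsf S_{2n+2}$, and a conjunction of clauses under a condition in $\mathsf P_{2n+3}$.

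*Bounded individual defeat.* At round $n$, all positive conclusions, including strict ones, are in $\mathsf S_{n+1}$, and all negative ones are in $\mathsf P_{n+1}$. For the step, consider a disjunct of (1) or (6). It is 1 when at most $w+1$ formulas of $\mathsf S_{n+1}$ hold, together with several disjunctions of at most $w$ formulas of $\mathsf P_{n+1}$.

By distributivity, the first group is a disjunction of $\mathsf P_n$ formulas, and each disjunction in the second group is in $\mathsf P_{n+1}$. The whole condition is thus a disjunction of $\mathsf P_{n+1}$ formulas. The disjunction of these conditions is in $\mathsf S_{n+2}$.

In every case, one round turns a size bound $Z$ into a bound $(NZ)^{O(w)}$. This gives the claimed size. ∎

**Theorem 10.** *Let $T'$ be a subexponential simulation by $L_2$, with respect to addition of facts, that has stretch $\lambda$.*

1. *If $T'$ is defined on the theories of $L_1$ without strict rules, then $\lambda\ge\rho$.*
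2. *If $T'$ is defined on all theories of $L_1$, then also $\lambda\ge1$, and if $L_2$ is bounded then so is $L_1$.*

Let $c$ be the constant of Definition 1. Fix $k$, and regard $f=f_{k,m}$ as a network with inputs released at step 0. Its output is settled by step $k$.

Represent the $i$th input by the atom $x_i$, which has no rules. Represent its dual by an atom $\bar x_i$ with the rule $\Rightarrow\bar x_i$ and the superior defeater $x_i\leadsto\neg\bar x_i$. These atoms track the inputs under both tags with delay 3. For $a\in\{\alpha_1,\beta_1\}$, Lemma 5 gives a theory of $L_1$ that has no strict rules and has size polynomial in $m$. In it, the atoms $g$ and $\bar g$ for the output and its dual are settled by round $\lceil k/a\rceil+4$. Put
$$h=\lceil\lambda(k/a+6)+c\rceil.$$
Note that $h$ does not depend on $m$.

*The one-sided bound.* Let $D$ be this theory for $a=\alpha_1$. Then $D+A$ derives $+d_1g$ iff $f(A)=1$. By the stretch bound, the function $[+d_2g]_h$ of $T'(D)$ is exactly $f$. Lemma 9 gives it a formula of depth at most $\alpha_2h+1$ and size $2^{m^{o(1)}}$. Taking $m$ large, Theorem 8 forces
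$$\alpha_2h+1\ge k.$$
This holds for every $k$. Dividing by $k$ and letting $k$ grow gives $\lambda\ge\alpha_1/\alpha_2$.

*The two-sided bound.* Take $a=\beta_1$, and obtain $D$ by adding the rules
$$g\Rightarrow p,\qquad\bar g\Rightarrow\neg p$$
for a fresh atom $p$. The atoms $g$ and $\bar g$ now have the correct values under both tags. Hence $D+A$ derives $+d_1p$ if $f(A)=1$, and $+d_1\neg p$ if $f(A)=0$, in at most $k/a+6$ rounds. It always derives $-\Delta p$ and $-\Delta\neg p$.

The theory $T'(D)+A$ has the same strict conclusions about $p$ and $\neg p$, and reaches the appropriate positive conclusion by round $h$. By (2), it has $K(p)_{h-1}=1$ when $f(A)=1$, and $K(\neg p)_{h-1}=1$ when $f(A)=0$.

Apply Lemma 3 to $T'(D)$ in $L_2$. In $T'(D)^\sharp+A$, the value $(e\,p)_h$ is 1 in the first case and 0 in the second. So the function $[+e\,p]_h$ of $T'(D)^\sharp$ is $f$. This theory still has size $2^{m^{o(1)}}$, and $\alpha(L_2^\sharp)=\beta_2$. Lemma 9 and Theorem 8 give $\beta_2h+1\ge k$ for every $k$. Therefore $\lambda\ge\beta_1/\beta_2$, which proves part 1.

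*Strict chains.* Let $D$ consist of the rules $q_{i-1}\to q_i$ for $1\le i\le n$. Then $-\Delta q_n$ has height $n+1$. Let $h_i$ be the height of $-\Delta q_i$ in $T'(D)$, and suppose that $h_i\le h_{i-1}$ for some $i$.

Adding the fact $q_{i-1}$ changes only the equation for $\Delta q_{i-1}$. Without the addition, that quantity is $u$ through round $h_i-1$. By monotonicity, the addition therefore destroys no conclusion of those rounds. So $T'(D)+\{q_{i-1}\}$ still derives $-\Delta q_i$, whereas $D+\{q_{i-1}\}$ derives $+\Delta q_i$. This is a contradiction. It follows that $h_n\ge n+1$ for every $n$, and hence $\lambda\ge1$.

*Long strict rules.* Suppose that $L_1$ is unrestricted and $L_2$ is bounded. Let $D$ be the rule $x_1,\dots,x_m\to p$, and add all the facts $x_i$. Then $+\Delta p$ has height 2. Its counterpart in the simulating theory has a proof tree of height at most $2\lambda+c$, which uses at most $w^{2\lambda+c}$ facts. For large $m$ the tree omits some $x_i$, and it remains a proof when that fact is withdrawn from the addition. But $D$ then no longer yields $+\Delta p$, a contradiction. ∎

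Theorems 7 and 10 together establish Theorem 2.

## 8 Discussion

The following tables give the optimal stretch for theories without strict rules. The row is the simulated logic and the column is the simulating logic. For arbitrary theories, the entries below 1 become 1.

| unrestricted | $\partial$ | $\delta$ | $\delta^*$ | $\partial^*$ |
|---|---|---|---|---|
| $\partial$ | 1 | 1 | 1 | 2/3 |
| $\delta$ | 1 | 1 | 1 | 2/3 |
| $\delta^*$ | 3/2 | 3/2 | 1 | 1 |
| $\partial^*$ | 3/2 | 3/2 | 3/2 | 1 |

| bounded | $\partial$ | $\delta$ | $\delta^*$ | $\partial^*$ |
|---|---|---|---|---|
| $\partial$ | 1 | 2 | 2 | 2 |
| $\delta$ | 1 | 1 | 2 | 2 |
| $\delta^*$ | 1/2 | 1 | 1 | 1 |
| $\partial^*$ | 1/2 | 1 | 1 | 1 |

Order the logics by polynomial simulation with stretch 1, which permits only a constant delay. We obtain
$$\partial\equiv\delta\prec\delta^*\prec\partial^*\quad\text{(unrestricted)},\qquad\qquad\partial^*\equiv\delta^*\prec\delta\prec\partial\quad\text{(bounded)}.$$
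The reversal comes from the location of the quantifiers. Individual defeat chooses a rule, considers every opponent, and chooses a failed premise. When bodies are bounded, the last choice can be distributed away, and quantifiers from successive rounds merge. Team defeat considers every opponent and chooses a rule to overrule it. Both of these quantifiers range over rules, so bounding the bodies affects neither.

The closest earlier work is that of Maher (2012; 2013). We take from it the notion of simulation, and also the device, used in part 2 of $T$, of overruling a strict rule so that only its strict effect remains. Those papers separate the treatments of ambiguity by allowing rules to be added, but the two forms of defeat remain equivalent even then. Height separates the logics on both issues, using only additions of facts. Antoniou et al. (2001) study transformations that remove features from $\mathbf{DL}(\partial)$, and Maher et al. (2020) compare it with a logic designed for parallel evaluation. We know of no earlier lower bound on proof height in simulations between these logics.

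Several ingredients of the proofs are familiar. The three-valued equations follow the approach of Fitting (1985); for the connection of defeasible logic with three-valued logic programming semantics, see Antoniou et al. (2006). The inequalities $d\le e\le d^\circ$ in Lemma 3 adapt the inclusion theorem of Billington et al. (2010) to individual rounds and to an extended superiority relation. Maher (2012) found no direct relationship between inference strength and expressiveness. Here, inference strength supplies the two-sided lower bound.

Correspondences between derivations, alternation and parallel time go back to Shapiro (1984) and Immerman (1989), among others. The hard formulas originate with Sipser (1983). The contribution here is to determine the exact number of alternations per round, and to show that a second speed is needed when ambiguity propagates.

Height should be distinguished from sequential running time, which is linear in the size of the theory for all these logics (Maher 2001; Billington et al. 2010). Our simulations accept a polynomial increase in size in order to minimize stretch, and we have not tried to minimize the degree of the polynomial.

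## 9 Conclusion

We have determined the optimal stretch of polynomial simulations, with respect to addition of facts, among the four propositional logics of **DL** and their restrictions to bounded bodies. Although the four logics are equally expressive in this setting, they do not reason equally fast, and no subexponential increase in size removes the difference. The optimal stretch remains open for simulations of linear size, and for simulations between team and individual defeat with respect to addition of rules.
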